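# Exact Errors and Phase Transitions of Two-Layer Neural Networks after One Gradient Step under Spiked Mixture Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the limiting training and generalization errors of a two-layer neural network after one gradient step on data with low-dimensional structure. Width and sample size are proportional to the input dimension $n$, the data spread is $\theta\asymp n^a$, and the learning rate satisfies $\eta\theta\asymp n^\beta$. The data model includes Gaussian mixtures with nonzero means and multi-index labels. We find two phases, separated by an explicit exponent $\beta_c\in[1,3/2]$. Below it, the network learns an explicit space of polynomials of the latent variables and fits the rest of the label as noise. Above it, almost all neurons saturate and overfitting disappears. For broad classes of targets the network then attains the Bayes error, and when $\theta\asymp n$ it does so for every $\beta\in(1,2)$. We also find the sharp data spread needed to learn a nondegenerate, non-polynomial target with no linear correlation. It is $n^{1/3}$ for information exponent two and $n^{1/2}$ for every larger exponent. In the latter case, the sampling noise of the gradient finds the signal.

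## 1 Introduction

One gradient step on the first layer, followed by ridge regression on the second, is a basic model of feature learning (Ba et al., 2022; Damian et al., 2022). With isotropic inputs and proportionally many samples, the step finds at most one direction of the target (Dandi et al., 2023a). Real inputs have a few directions of very large variance, and these often carry the label. It is therefore natural to ask how much such structure changes what the step can learn.

Demir & Doğan (2025) posed this question for Gaussian mixtures with spiked covariances, scaling the data spread $\theta$ and the learning rate $\eta$ together as $\eta\theta\asymp n^\beta$. For $\beta<1$ they established an equivalence between the network and a polynomial model, and they studied its errors by simulation. Their Fashion-MNIST experiments kept improving beyond $\beta=1$, where the equivalence is lost. They left the range $\beta\in(1,2]$ and multi-index targets as open directions.

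In this work, we compute the errors themselves, on both sides of $\beta=1$ and for multi-index labels. We identify the functions of the latent variables that the trained features can produce with a second layer of vanishing norm. We then show that the rest of the label behaves as noise.

Our contributions are the following:

- We give closed-form errors in a **polynomial phase** (Theorem 4). The learned degree depends on the direction, and $\beta$ alone does not determine it.
- We give closed-form errors in a **saturated phase**, where the pre-activations diverge (Theorem 5). There, one step can learn several directions and attain the Bayes error without any tuning of the ridge.
- We prove a **sharp threshold on the data spread**, with a lower bound that holds for all learning rates simultaneously (Theorem 6). Its exponent is one third or one half of the kernel threshold of Ba et al. (2023).

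**Notations.** We write $Z$ for a standard normal variable and $\|\cdot\|$ for the Euclidean or spectral norm. Constants $c,C>0$ may change from line to line. We write $X=O_*(\epsilon_n)$ if $(\mathbb E\|X\|^j)^{1/j}\le C_j\epsilon_n$ for every $j$, uniformly over neuron and sample indices. Such bounds multiply and survive conditional expectation. For each $\kappa>0$, they give $\|X\|\le n^\kappa\epsilon_n$ outside an event whose probability decays faster than any power of $n$. The expectation $\mathbb E_x$ is over one fresh sample only.

## 2 Setting

The network is $k^{-1/2}w^T\sigma(Fx)$, with $F=[f_1,\dots,f_k]^T\in\mathbb R^{k\times n}$ and $w\in\mathbb R^k$.

**Data model.** Let $\Gamma\in\mathbb R^{n\times d}$ have orthonormal columns. A sample is $(x,y)$ with
$$x=\sqrt\theta\,\Gamma s+z,\qquad z\sim\mathcal N(0,\Pi)\ \text{ independent of }(s,y)\in\mathbb R^d\times\mathbb R,$$
where $\Pi$ is either $I$ or $I-\Gamma\Gamma^T$. If $\Pi=I$ and $s$ is a Gaussian mixture, then $x$ is a Gaussian mixture with identity-plus-finite-rank covariances. The label may depend on the component, on all of $s$, and on independent noise. The second choice of $\Pi$ contains the spiked single-index model of Ba et al. (2023).

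**Training procedure.** Put $\omega_i=\sqrt k\,w_i$ at initialization.

**i) Gradient step.** Given $m$ samples $(\tilde x_\mu,\tilde y_\mu)$, the squared-loss step is
$$\hat f_i=f_i+\frac{\eta\,\omega_i}{km}\sum_{\mu=1}^m r_\mu\,\sigma'(f_i^T\tilde x_\mu)\,\tilde x_\mu,\qquad r_\mu=\tilde y_\mu-\frac1k\sum_{j=1}^k\omega_j\sigma(f_j^T\tilde x_\mu).$$

**ii) Ridge regression.** Let $\phi(x)=\sigma(\hat Fx)$. Given $m$ new samples, $\hat w$ minimizes
$$\frac1{2m}\sum_{\mu=1}^m\big(y_\mu-k^{-1/2}w^T\phi(x_\mu)\big)^2+\frac\lambda2\|w\|^2 .$$

**Performance metrics.** The training error $\mathcal T$ is the minimum value of this objective. The generalization error is $\mathcal G=\frac12\mathbb E_x(y-k^{-1/2}\hat w^T\phi(x))^2$. No predictor can do better than $\mathcal G_{\rm Bayes}=\frac12\mathbb E(y-\mathbb E[y\mid s])^2$.

**Scalings of data spread and learning rate.** We take $\theta\asymp n^a$ and $\eta\theta\asymp n^\beta$. In the parametrization of Demir & Doğan (2025), $a=\beta(1-\alpha)$. We abbreviate
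$$\delta=\sqrt{\theta/n},\qquad \rho=\eta\theta/k\asymp n^{\beta-1}.$$

**Leading correlation.** Define
$$\ell=\min\{j\ge1:\mathbb E[y\,s^{\otimes j}]\ne0\},\qquad P(t)=\frac{\mathbb E[y(t^Ts)^\ell]}{\ell!},\qquad V=\operatorname{span}\{\nabla P(t):t\in\mathbb R^d\}.$$
For standard Gaussian $s$ and centered $y$, the integer $\ell$ is the information exponent. Subscripts $\parallel$ and $\perp$ denote projections on $V$ and $V^\perp$. Let $\mathcal P_{p,q}$ be the space of polynomials that are homogeneous of degree $p$ in $s_\parallel$ and of degree $q$ in $s_\perp$.

## 3 Related Work

**Random features —** Fixed features learn a low-degree projection of the target and treat the remainder as noise (Mei et al., 2022). Spikes in the input covariance raise that degree (Ghorbani et al., 2020; Demir & Doğan, 2024). Theorem 4 gives a statement of this kind for trained features, where the projection depends on the labels. It uses the limiting spectrum of isotropic random features (Pennington & Worah, 2017; Fan & Wang, 2020).

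**Universality —** Gaussian equivalence (Hu & Lu, 2022) and its conditional versions (Dandi et al., 2023a; 2023b) underlie the results of Demir & Doğan (2025). Our proofs do not use a universality theorem. They rely on the squared loss, and they remain valid when the pre-activations diverge.

**Feature learning —** For isotropic inputs, Moniri et al. (2023) found a staircase of polynomial features in the learning rate. Cui et al. (2024) and Dandi et al. (2024) computed the errors at $\eta\asymp n$. For one input spike, Sonthalia et al. (2025) decomposed the gradient. Young et al. (2026) expanded the trained feature matrix into low-rank polynomial terms, in a range corresponding to $\beta<1$. These two results describe matrices, whereas ours describe errors.

The closest result on learnability is that of Ba et al. (2023), for a single-index polynomial of degree $p$. They show that kernel ridge regression has threshold $a=1-1/p$, and that $a>1-1/\ell$ suffices for a trained network. Theorem 6 gives a smaller exponent and a matching lower bound for the network of Section 2. Mousavi-Hosseini et al. (2023) showed that a large spike can remove the dependence on $\ell$, using normalized gradient flow and superlinear sample sizes.

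**Gaussian mixtures —** Loureiro et al. (2021) derived exact errors for generalized linear models on mixtures. Refinetti et al. (2021) separated trained networks from random features on XOR-like mixtures. Section 6 solves a mixture whose classes differ only in their covariances.

## 4 Assumptions

- **(A.1)** The ratios $m/n$ and $k/n$ have positive finite limits, $d$ is fixed, and $\lambda=\lambda_0/k$ for a fixed $\lambda_0>0$.
- **(A.2)** $a\in(0,1]$ and $\beta\in\mathbb R$. We also allow $\eta=0$, read as $\beta=-\infty$.
- **(A.3)** The law of $(s,y)$ is fixed, $s$ is sub-Gaussian, $y$ has all moments, $\mathbb E[y^2ss^T]\succ0$, and $\ell<\infty$.
- **(A.4)** The cone $\{\omega\nabla P(t):\omega\in\mathbb R,\ t\in\mathbb R^d\}$ has nonempty interior in $V$.
- **(A.5)** Independently, $\omega_i\sim\mathcal N(0,1)$ and $f_i\sim\mathcal N(0,b_n^2I/n)$, with $b_n\to b>0$.
- **(A.6)** The activation is smooth, each derivative $\sigma^{(j)}$ with $j\ge1$ is bounded, and $h_j:=\mathbb E\sigma^{(j)}(bZ)\ne0$ for all $j\ge0$. We put $h_{j,n}=\mathbb E\sigma^{(j)}(b_nZ)$.
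- **(A.7)** For the saturated phase and Theorem 6 only: $\sigma'$ is a Schwartz function, and $s_\parallel\ne0$ almost surely.

**Discussion of Assumptions.** The ridge in (A.1) has the scale of the bulk of the feature spectrum. It matches the experiments of Demir & Doğan (2025), where $k\lambda$ is of order $0.1$. Assumption (A.4) is automatic if $\ell\le2$ or $\dim V=1$. It also holds whenever the Hessian of $P$ on $V$ is nonsingular at some point.

Any non-polynomial activation with bounded derivatives satisfies (A.6) after a generic shift of its argument. Indeed, each $h_j$ is then a nonzero analytic function of the shift. Shifted tanh and sigmoid are thus covered throughout, and shifted softplus is covered in the polynomial phase.

Our model allows nonzero means, non-Gaussian latent variables and several indices. It is narrower than that of Demir & Doğan (2025) in three ways. All spikes diverge at the same rate, labels depend on $x$ only through $s$, and activations with vanishing Hermite coefficients are excluded.

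## 5 Main Results

We first describe how each updated neuron sees the latent variables.

**Lemma 1 (Latent+bulk decomposition of the update).** *Let $t_i=\sqrt\theta\,\Gamma^Tf_i\sim\mathcal N(0,b_n^2\delta^2I_d)$ and $\Psi_n(t)=\mathbb E[y\,\sigma(t^Ts+b_nZ)]$. There are $L_i\in\mathbb R^d$ and $B_i\in\mathbb R^n$, not depending on $\eta$, such that $\Gamma^TB_i=0$ and*
$$\hat f_i=f_i+\frac{\rho\,\omega_i}{\theta}\big(\sqrt\theta\,\Gamma L_i+B_i\big),\qquad B_i=O_*(1),$$
$$L_i=\nabla\Psi_n(t_i)+O_*(n^{-1/2})=h_{\ell,n}\nabla P(t_i)+O_*(\delta^\ell+n^{-1/2}).$$
*In particular, $\hat f_i^Tx=u_i^Ts+\hat f_i^Tz$ with $u_i=t_i+\rho\,\omega_iL_i$.*

*Proof.* Appendix A. ∎

The latent weight $u_i$ has three main contributions, of sizes $n^{-e_0}$, $n^{-e_1}$ and $n^{-e_2}$.

| Source | Exponent | Directions |
|---|---|---|
| Initialization | $e_0=(1-a)/2$ | all of $\mathbb R^d$ |
| Mean of the gradient | $e_1=1-\beta+(\ell-1)e_0$ | $V$ |
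| Sampling noise of the gradient | $e_2=3/2-\beta$ | all of $\mathbb R^d$ |

Set $e_\parallel=\min\{e_0,e_1,e_2\}$ and $e_\perp=\min\{e_0,e_2\}$. Define
$$\beta_c=1+\tfrac12\min\{(\ell-1)(1-a),\,1\},\qquad a_c=\begin{cases}0,&\ell=1,\\ 1/3,&\ell=2,\\ 1/2,&\ell\ge3.\end{cases}$$
The latent part of the update reaches order one at $\beta=\beta_c$, and the bulk part does so at $\beta=1+a$. The latent part comes first exactly when $a>a_c$.

We now define three regimes and, in each, the *learned part* $y_\circ$ of the label. Projections are taken in $L^2$ of the law of $(s,y)$.

- **(P)** Here $a<1$, $\beta<\min\{\beta_c,1+a\}$, and no nonzero $\mathcal P_{p,q}$ has $pe_\parallel+qe_\perp=1/2$. Let $y_\circ$ be the projection of $y$ on
$$\mathcal H=\sum_{pe_\parallel+qe_\perp<1/2}\mathcal P_{p,q}.$$
- **(S1)** Here $a>a_c$ and $\beta_c<\beta<\beta_c+1$. In addition, $a=1$, or $(\ell-1)(1-a)\ge1$, or $\mathbb E[y\mid s]$ is a function of $s_\parallel$. The last condition always holds if $V=\mathbb R^d$. Let $y_\circ=\mathbb E[y\mid s]$.
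- **(S2)** Here $\ell=1$, $a<1$, $1<\beta<2$, and $(2-\beta)/(1-a)$ is not an integer. Let $y_\circ$ be the projection of $y$ on
$$\mathcal H=\text{closure of }\sum_{p\ge0,\ q(1-a)<2-\beta}\mathcal P_{p,q}.$$

Regime (P) is the polynomial phase, and (S1) and (S2) form the saturated phase. Write $\varepsilon=y-y_\circ$ and $\mathcal E=\mathbb E\varepsilon^2$. The next two lemmas justify the definition of $y_\circ$.

**Lemma 2 (Representation of the learned part).** *In each regime there is $\xi^*\in\mathbb R^k$, depending only on the initialization and the first batch, such that*
$$\mathbb E\|\xi^*\|^2+\mathbb E\big(\xi^{*T}\phi(x)-y_\circ\big)^2\to0 .$$
*In regime (P), the left side is $O(n^{-c})$.*

*Proof.* Appendix B. ∎

**Lemma 3 (Decorrelation of the residual).** *In regime (P), $\mathbb E\|\mathbb E_x[\varepsilon\,\phi(x)]\|^2=O(n^{-c})$. In regimes (S1) and (S2), for every $\kappa>0$,*
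$$\mathbb E\big\|\mathbb E_x[\varepsilon\,\mathbf 1\{\|s_\parallel\|>\kappa\}\,\phi(x)]\big\|^2\to0 .$$

*Proof.* Appendix C. ∎

To state the errors, let
$$\pi=\mathrm{MP}_{m/k}\boxtimes\big(h_*^2+b^2h_1^2\,\mathrm{MP}_{m/n}\big),\qquad h_*^2=\operatorname{Var}\sigma(bZ)-b^2h_1^2 .$$
Here MP is the Marchenko–Pastur law with the indicated limiting ratio, and $\boxtimes$ is free multiplicative convolution. With $\bar\lambda=\lim m\lambda$, put
$$\tau_j=\int\Big(\frac{\bar\lambda}{\bar\lambda+u}\Big)^j\pi(du),\qquad j=1,2.$$
These constants depend only on $\sigma$, $b$, the ridge and the dimension ratios.

**Theorem 4 (Polynomial phase).** *Under (A.1)–(A.6), in regime (P),*
$$\mathcal T\to\frac{\tau_1}{2}\,\mathcal E,\qquad \mathcal G\to\frac{\tau_2}{2\tau_1^2}\,\mathcal E\qquad\text{in probability.}$$

*Proof.* Appendix D. ∎

By Jensen's inequality, $\tau_2/\tau_1^2>1$. This factor is the price of fitting the residual with the high-dimensional part of the input. It disappears above $\beta_c$.

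**Theorem 5 (Saturated phase).** *Under (A.1)–(A.7), in regimes (S1) and (S2),*
$$\mathbb E\big(k^{-1/2}\hat w^T\phi(x)-y_\circ\big)^2\to0,$$
*and both $\mathcal T$ and $\mathcal G$ converge in probability to $\mathcal E/2$. In particular, in regime (S1),*
$$\mathcal G\to\mathcal G_{\rm Bayes}\qquad\text{for every }\lambda_0>0 .$$

*Proof.* Appendix E. ∎

The two halves of the proof use different neurons. Most neurons saturate and stop responding to $z$, so they cannot overfit. About $n^{1+\beta_c-\beta}$ neurons have such a small $\omega_i$ that they stay unsaturated, and these suffice to represent $y_\circ$.

Finally, we find the smallest data spread at which some learning rate succeeds.

**Theorem 6 (Sharp threshold for the data spread).** *Assume (A.1)–(A.7), $\ell\ge2$, $V=\mathbb R^d$, and nonconstant labels $y=\sigma_*(s)$. Let $p$ be the least degree of a polynomial that equals $\sigma_*$ almost surely, with $p=\infty$ if there is none.*

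*(i) If $a>a_c(1-1/p)$, there is a $\beta$ for which $\mathcal G\to0$ in probability.*

*(ii) If $a<a_c(1-1/p)$, there is $c>0$ such that $\inf_{\eta\ge0}\mathcal G\ge c$ with probability tending to one. If $p=\infty$, then for each fixed $C$ the same holds uniformly over all second layers with $\|w\|\le n^C$.*

*Proof.* Appendix F. ∎

At $\eta=0$, Theorem 4 gives the threshold $a=1-1/p$. The best single step is therefore worth as much as replacing the spread $\theta$ by $\theta^3$ when $\ell=2$, and by $\theta^2$ for every $\ell\ge3$.

## 6 Examples and Discussion

The statements in this section follow from the theorems. We report no simulations.

**Classes that differ in covariance —** Take two equally likely classes $\mathcal N(0,I+\theta\gamma_j\gamma_j^T)$ with orthonormal $\gamma_1,\gamma_2$ and labels $\mp1$. Then $s$ is $(Z,0)$ or $(0,Z)$, so $\ell=2$, $V=\mathbb R^2$ and $\beta_c=(3-a)/2$. In regime (P), let $2j$ be the largest even integer below $1/(2e_\parallel)$.

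A polynomial restricts to two univariate polynomials with a common value at the origin, and symmetry makes this value zero for $y_\circ$. Hence $\mathcal E$ is the minimum of $\mathbb Eg(Z)^2$ over polynomials of the allowed degree with $g(0)=1$. Expanding $g$ in Hermite polynomials gives
$$\mathcal E=\Big(\sum_{i\le j}\binom{2i}{i}4^{-i}\Big)^{-1}=\frac{(2j)!!}{(2j+1)!!}=1,\ \tfrac23,\ \tfrac8{15},\ \tfrac{16}{35},\dots$$
For $\beta\le1$ we have $e_\parallel=e_0$, so the step does not change either limiting error. For $a>1/3$, the error descends this staircase as $\beta$ goes from $1$ to $\beta_c$, and it vanishes on $(\beta_c,\beta_c+1)$.

**Data spread versus learning rate —** Within regime (P), the space $\mathcal H$ grows with $a$ at fixed $\beta$, and with $\beta$ at fixed $a$. Hence a larger $\beta$ never hurts, and neither does moving strength from the learning rate to the data spread. Demir & Doğan (2025) observed both trends numerically. In regime (S2) the first trend reverses, because $\mathcal H$ shrinks as $\beta$ grows.

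**Maximal data spread —** If $a=1$, then $\beta_c=1$ and (S1) holds for all $\beta\in(1,2)$. This is the scaling of the Fashion-MNIST experiment mentioned in the introduction. In our model the whole interval is Bayes optimal, so $\beta=2$ cannot improve on it.

**A linear term can prevent learning —** Let $s\sim\mathcal N(0,I_2)$, $1/3<a<1$, and $y=\operatorname{sign}(s_1s_2)+\epsilon s_1$. For $\epsilon=0$, Theorem 5 gives $\mathcal G\to0$. For fixed $\epsilon\ne0$ we have $\ell=1$, and in both (P) and (S2) the learned degree in $s_2$ is below $1/(1-a)$. The limiting error then exceeds a positive constant that does not depend on $\epsilon$.

**Learning from gradient noise —** If $1/2<a<1-1/(\ell-1)$, the sampling noise in $L_i$ dominates its mean. The spike amplifies this noise in every latent direction. For $3/2<\beta<5/2$ the network is Bayes optimal, including along directions outside $V$.

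## 7 Conclusion

We computed the errors of a one-step network as functions of the data spread and the learning rate. They follow a polynomial staircase up to $\beta_c$, after which saturation removes overfitting. The information exponent affects the critical spread only through the three values of $a_c$.

Exact errors remain open on the boundary lines, for $\beta\ge\beta_c+1$, and for $\beta\ge1+a$ when $a\le a_c$. In the saturated phase we have not treated unbounded activations. Nor have we treated targets that depend on $s_\perp$ when $0<(\ell-1)(1-a)<1$.

## Appendix A: Latent+Bulk Decomposition of the Update

Let $\tilde{\mathbf Z}$ and $\tilde{\mathbf X}$ have rows $\tilde z_\mu^T$ and $\tilde x_\mu^T$. The standard bound on Gaussian matrices gives $\|\tilde{\mathbf Z}\|=O_*(\sqrt n)$, $\|\tilde{\mathbf X}\|=O_*(\sqrt{n\theta})$ and $\|F\|=O_*(1)$. For $v\in\mathbb R^n$ write $v^\circ=(I-\Gamma\Gamma^T)v$.

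Given $F$ and $\tilde x_\mu$, the initial output is a centered Gaussian variable. Since $f_j^T\tilde x_\mu=O_*(1)$, we get $r_\mu=\tilde y_\mu+O_*(n^{-1/2})$. The decomposition of $\hat f_i$ holds with
$$L_i=\frac1m\sum_\mu r_\mu\sigma'(f_i^T\tilde x_\mu)\Big(\tilde s_\mu+\frac{\Gamma^T\tilde z_\mu}{\sqrt\theta}\Big),\qquad B_i=\frac1m\sum_\mu r_\mu\sigma'(f_i^T\tilde x_\mu)\,\tilde z_\mu^\circ .$$
Clearly $\|B_i\|\le C\|\tilde{\mathbf Z}\|\|r\|/m=O_*(1)$.

Replacing $r_\mu$ by $\tilde y_\mu$ changes $L_i$ by $O_*(n^{-1/2})$. Given $f_i$, the result is an average of i.i.d. vectors with bounded moments. It is therefore within $O_*(n^{-1/2})$ of its conditional mean, which by Gaussian integration by parts equals
$$\mathbb E_x\big[y\,\sigma'(t_i^Ts+f_i^Tz)\,s\big]+\mathbb E_x\big[y\,\sigma''(f_i^Tx)\big]\frac{\Gamma^T\Pi f_i}{\sqrt\theta}.$$
The second term is $O_*(n^{-1/2})$. Since $\|\Pi f_i\|=b_n+O_*(n^{-1/2})$, the first is $\nabla\Psi_n(t_i)+O_*(n^{-1/2})$. Taylor's theorem and the definition of $\ell$ give $\nabla\Psi_n(t)=h_{\ell,n}\nabla P(t)+O(\|t\|^\ell)$. This proves Lemma 1. ∎

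We record its consequences. Put $\chi=\delta^{\ell-1}+n^{-1/2}+\theta^{-1}$ and $\gamma=\beta-\beta_c$, so that $\rho\chi\asymp n^{\gamma}+n^{\beta-1-a}$. In regime (P) we have $\rho\delta^\ell=O(\delta)$, and hence
$$\rho\chi=O(n^{-c}),\quad \hat f_i-f_i=O_*(n^{-c}),\quad u_{i,\parallel}=O_*(n^{-e_\parallel}),\quad u_{i,\perp}=O_*(n^{-e_\perp}).\tag{1}$$
In regimes (S1) and (S2) we have $0<\gamma<1$ and
$$\rho\chi\asymp n^\gamma,\qquad \hat f_i-f_i=\omega_i\,O_*(n^{\gamma-c}),\qquad u_i=O_*(n^\gamma).\tag{2}$$

## Appendix B: Representation of the Learned Part (Lemma 2)

Call a function of $s$ *representable* if it satisfies the conclusion of Lemma 2, with the rate $n^{-c}$ in regime (P). Representable functions form a linear space. When no rate is required, a diagonal argument shows that this space is closed in $L^2$.

We choose each second-layer weight as a function of that neuron's initialization. This is the sampling idea of Rahimi & Recht (2008), which Damian et al. (2022) also use after a gradient step.

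**Step 1: passing to infinite width.** For a fresh input $x$, define
$$\Delta(f,r)=\frac1{m\theta}\sum_\mu r_\mu\sigma'(f^T\tilde x_\mu)\,\tilde x_\mu^Tx,\qquad\text{so that}\qquad \phi_i(x)=\sigma\big(f_i^Tx+\rho\,\omega_i\Delta(f_i,r)\big).$$
If $W_\mu=O_*(1)$ are independent of the fresh sample, then
$$\frac1{m\theta}\sum_\mu W_\mu\tilde x_\mu^Tx=\frac1m\sum_\mu W_\mu\tilde s_\mu^Ts+O_*(\theta^{-1/2}),\tag{3}$$
because $\|m^{-1}\sum_\mu W_\mu\tilde z_\mu\|\le\|\tilde{\mathbf Z}\|\|W\|/m=O_*(1)$.

Let $r^{(i)}$ and $r^{(i,j)}$ be the residuals with the indicated neurons deleted from the initial output. Let $\phi_i^{(i)}$ and $\phi_i^{(i,j)}$ be the corresponding features. By (3), each deletion changes $\Delta$ by $O_*(1/n)$. Together with Lemma 1, this gives $\Delta(f_i,r^{(i)})=O_*(\chi)$.

Set $\zeta=1$ in regime (P). Otherwise set $\zeta=n^{-\gamma-\kappa}$ for a small $\kappa>0$. In both cases $\rho\zeta\chi=O(n^{-c})$, and so $\rho\zeta=O(\sqrt n)$.

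Consider weights $A_i=A(f_i,\omega_i)$, where the function $A$ may depend on the first batch, such that
$$|A_i|\le M\zeta^{-1}\mathbf 1\{|\omega_i|\le\zeta\}\,O_*(1)$$
for a deterministic $M$. Call $\mathsf C=M^2/\zeta$ the *cost*. By Hölder's inequality, $\mathbb E[A_i^2X^2]\le n^{o(1)}\mathsf C$ whenever $X=O_*(1)$.

Put $\xi_i=A_i/k$ and $J_i=\mathbb E_i[A_i\phi_i^{(i)}]$, where $\mathbb E_i$ integrates over $(f_i,\omega_i)$. We claim that
$$\mathbb E\|\xi\|^2+\mathbb E\Big(\xi^T\phi(x)-\frac1k\sum_iJ_i\Big)^2\le n^{o(1)}\,\mathsf C/n.\tag{4}$$
The bound on $\|\xi\|$ is immediate. On $\{|\omega_i|\le\zeta\}$ we have $\phi_i^{(i)}=O_*(1)$, and each deletion changes the feature by $O_*(\rho\zeta/n)=O_*(n^{-1/2})$. We may therefore replace $\phi_i$ by $\phi_i^{(i)}$.

Let $Y_i=A_i\phi_i^{(i)}-J_i$, and define $Y_i^{(j)}$ in the same way from $\phi_i^{(i,j)}$. Both are centered under $\mathbb E_i$, and $Y_i^{(j)}$ does not involve neuron $j$. As in stability arguments (Bousquet & Elisseeff, 2002), for $i\ne j$,
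$$\mathbb E[Y_iY_j]=\mathbb E\big[(Y_i-Y_i^{(j)})(Y_j-Y_j^{(i)})\big]\le n^{o(1)}\mathsf C/n.$$
Since also $\mathbb EY_i^2\le n^{o(1)}\mathsf C$, the claim follows.

**Step 2: differentiating in $\omega$.** Fix $j\ge0$ and a large integer $K$. Choose a bounded function $\psi$ supported in $[-1,1]$ such that $\int\psi(u)u^l\,du=j!\,\mathbf 1\{l=j\}$ for $0\le l<K$. With $\varphi$ the standard normal density, take
$$A(f,\omega)=(\rho\zeta)^{-j}\,\frac{\psi(\omega/\zeta)}{\zeta\,\varphi(\omega)}\,H(f),\qquad H=O_*(n^C).$$
Write $f=f_i$ and $\Delta=\Delta(f,r^{(i)})$, which does not depend on $\omega_i$. Expand the feature in $\omega_i$ to order $K$. The remainder contributes at most $C\,\mathbb E_f[|H||\Delta|^j|\rho\zeta\Delta|^{K-j}]$ to $J_i$. For $K$ large enough,
$$J_i=\mathbb E_f\big[H(f)\,\sigma^{(j)}(f^Tx)\,\Delta^j\big]+O_*(n^{-c}).\tag{5}$$

**Step 3: differentiating in $f$, for $a<1$.** Fix $p,q\ge0$ and $t,t'\in\mathbb R^d$. Let $v=\Gamma t/\sqrt\theta$, and let $v'$ be a vector determined by the first batch. Gaussian integration by parts provides a polynomial $H$ such that
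$$\mathbb E_f[H\,\cdot\,]=\mathbb E_f\big[\partial_v^{p(\ell-1)}\partial_{v'}^q\,\cdot\,\big].$$
Its conditional moments are of order $\delta^{-p(\ell-1)}(\sqrt n\|v'\|)^q$.

Both choices of $v'$ below satisfy $v'^Tx=O_*(1)$ and $v'^T\tilde x_\mu=O_*(1)$. We then have
$$\partial_v^{l}\partial_{v'}^{l'}\Delta=\frac{h_{1+l+l',n}}m\sum_\mu\tilde y_\mu(t^T\tilde s_\mu)^l(v'^T\tilde x_\mu)^{l'}\,\tilde s_\mu^Ts+O_*(n^{-c}).\tag{6}$$
To see this, differentiate, apply (3), and replace $r^{(i)}_\mu$ by $\tilde y_\mu$ and $v^T\tilde x_\mu$ by $t^T\tilde s_\mu$. What remains has the form $m^{-1}\sum_\mu W_\mu\sigma^{(N)}(f^T\tilde x_\mu)$, with $W_\mu=O_*(1)$ independent of $f$. This function of $f$ is $O_*(\sqrt\theta)$-Lipschitz, so Gaussian concentration puts it within $O_*(\delta)$ of its mean. Finally, $\|\tilde x_\mu\|^2/n=1+O_*(n^{-c})$ gives $\mathbb E_f\sigma^{(N)}(f^T\tilde x_\mu)=h_{N,n}+O_*(n^{-c})$. The last estimate also holds for $x$.

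We now expand (5) by the Leibniz rule. Every factor is $O_*(1)$, and we call a factor *negligible* if it is $O_*(n^{-c})$.

*Construction I.* Take $j=p$ and $v'=\Gamma t'/\sqrt\theta$, with $t'\in V^\perp$ if $p>0$. The cost is
$$\mathsf C_{\rm I}=\zeta^{-1}(\rho\zeta\delta^{\ell-1})^{-2p}\,\delta^{-2q}.$$
Up to a negligible error, (6) equals $h_{1+l+l',n}\,\mathbb E[\tilde y(t^T\tilde s)^l(t'^T\tilde s)^{l'}\tilde s]^Ts$. This vanishes if $l+l'<\ell-1$. If $l+l'=\ell-1$, it vanishes unless $l'=0$, since $\partial_{t'}P\equiv0$. In that remaining case it equals $h_{\ell,n}(\ell-1)!\,\nabla P(t)^Ts$.

In a non-negligible term, the factor $\sigma^{(p)}(f^Tx)$ therefore receives $q-N$ derivatives for some $N\ge0$. The terms with $N=0$ give a positive multiple of $h_{p+q,n}h_{\ell,n}^p(\nabla P(t)^Ts)^p(t'^Ts)^q$. If $N\ge1$, at most $N$ copies of $\Delta$ receive more than $\ell-1$ derivatives, and the other copies depend only on $s_\parallel$. Thus
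$$J_i=C_n(\nabla P(t)^Ts)^p(t'^Ts)^q+R_n(s)+O_*(n^{-c}).\tag{7}$$
Here $C_n$ has a nonzero limit. The polynomial $R_n$ is deterministic, has bounded coefficients, has total degree below $p+q$, and has degree at most $q$ in $s_\perp$.

*Construction II, for $\ell\ge2$.* Take $j=p+q$ and
$$v'=\Lambda\Big(\frac nm\mathbb E[y^2ss^T]\Big)^{-1}t',\qquad \Lambda=\frac1m\sum_\mu\tilde y_\mu\,\tilde z_\mu^\circ\,\tilde s_\mu^T .$$
Given all $(\tilde s_\mu,\tilde y_\mu)$, the matrix $\Lambda$ has $n-d$ independent Gaussian rows in a suitable basis. Each has covariance $m^{-2}\sum_\mu\tilde y_\mu^2\tilde s_\mu\tilde s_\mu^T$. Hence $\Lambda^T\Lambda=\frac nm\mathbb E[y^2ss^T]+O_*(n^{-1/2})$.

It follows that $v'$ and $v'^Tx=v'^Tz$ are $O_*(1)$. Separating the $\mu$-th summand of $\Lambda$ shows that $v'^T\tilde x_\mu=O_*(1)$ as well. The cost is
$$\mathsf C_{\rm II}=\zeta^{-1}(\rho\zeta\delta^{\ell-1})^{-2p}\,(\rho\zeta/\sqrt n)^{-2q}.$$
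By (6),
$$\partial_{v'}\Delta=h_{2,n}(\Lambda^Tv')^Ts+O_*(n^{-c})=h_{2,n}\,t'^Ts+O_*(n^{-c}).$$
At least $p$ of the $p+q$ copies of $\Delta$ receive no $\partial_{v'}$. Each of them is negligible unless it receives at least $\ell-1\ge1$ derivatives $\partial_v$. So exactly $p$ copies absorb all the $\partial_v$, and the other $q$ receive one $\partial_{v'}$ each. This gives (7) with $R_n=0$.

**Step 4: comparing the costs.** By (A.4), no nonzero homogeneous polynomial on $V$ vanishes on the range of $\nabla P$. Hence the leading terms in (7), for $t\in\mathbb R^d$ and $t'\in V^\perp$, span $\mathcal P_{p,q}$. For $p=0$ and arbitrary $t'$, they span all forms of degree $q$ in $s$. By (4), it suffices to check that the cost is $O(n^{1-c})$. The term $R_n$ is removed by induction on the total degree, since lowering $p+q$ without raising $q$ preserves the inequalities that define $\mathcal H$.

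- *Regime (P).* Use Construction I if $e_\perp=e_0$, and Construction II otherwise. The second case forces $\ell\ge2$, because $\ell=1$ gives $e_2>1/2>e_0$. If $e_1<e_\perp$, the cost is of order $n^{2(pe_\parallel+qe_\perp)}$. If $e_1\ge e_\perp$, then $e_\parallel=e_\perp$, and we take $p=0$ at cost $n^{2qe_\perp}$. So all of $\mathcal H$ is representable.
- *Saturated, with $(\ell-1)(1-a)\ge1$.* Construction II with $p=0$ costs $O(n^{\gamma+(2q+1)\kappa})$. Taking $\kappa$ small shows that every polynomial is representable.
- *Saturated, with $a<1$ and $(\ell-1)(1-a)<1$.* Construction I costs $O(n^{\gamma+q(1-a)+(2p+1)\kappa})$. This covers all polynomials in $s_\parallel$. In (S2) we have $\gamma=\beta-1$, so it covers every $\mathcal P_{p,q}$ with $q(1-a)<2-\beta$.

Since $s$ has exponential moments, polynomials are dense in $L^2$ and $L^4$ of its law, and likewise for $s_\parallel$. This proves the lemma for $a<1$.

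**Step 5: the case $a=1$.** Take $j=0$. Let $H$ be a continuous, compactly supported function $\vartheta(t_i)$ divided by the density of $t_i$. It is bounded because $\delta\asymp1$, so the cost is $O(n^{\gamma+\kappa})$. By (5),
$$J_i\to\int\bar\sigma(t^Ts)\,\vartheta(t)\,dt\quad\text{in }L^2,\qquad \bar\sigma(u):=\mathbb E\sigma(u+bZ).$$
If $g(s)\in L^2$ is orthogonal to all these limits, then $\mathbb E[g(s)\bar\sigma(t^Ts)]=0$ for all $t$. Differentiating at $t=0$ gives $h_l\,\mathbb E[g(s)s^{\otimes l}]=0$ for every $l$, so $g=0$. Hence every square-integrable function of $s$ is representable. ∎

## Appendix C: Decorrelation of the Residual (Lemma 3)

**Regime (P).** Expand $\sigma(u_i^Ts+\hat f_i^Tz)$ around $\hat f_i^Tz$, to an order $K$ with $Ke_\parallel>1/2$. For fixed $z$, the term containing $(u_{i,\parallel}^Ts)^p(u_{i,\perp}^Ts)^q$ lies in $\mathcal P_{p,q}$. If $pe_\parallel+qe_\perp<1/2$, it is orthogonal to $\varepsilon$, because $z$ is independent of $(s,y)$. By (1), every other term and the remainder are $O_*(n^{-1/2-c})$. Summing the squares over the $k$ neurons proves the claim.

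**Regime (S1).** Here $\mathbb E[\varepsilon\mid s,z]=0$, so the vector in question is zero.

**Regime (S2).** Let $q$ be the largest integer with $q(1-a)<2-\beta$. By density of polynomials in $L^4$, the space $\mathcal H$ contains each bounded function of $s_\parallel$ multiplied by a polynomial of degree at most $q$ in $s_\perp$. Expand $\phi_i$ in $u_{i,\perp}^Ts$ to degree $q$. Only the remainder contributes, and it is at most
$$|u_{i,\perp}^Ts|^{q+1}\sup_T|\sigma^{(q+1)}(T)|,\tag{8}$$
where $T$ ranges between $\hat f_i^Tx$ and $\hat f_i^Tx-u_{i,\perp}^Ts$.

Put $U=\rho|\omega_i|$. Since $\nabla P=\mathbb E[ys]$ spans $V$, Lemma 1 and (2) give
$$\|u_{i,\perp}\|\le(1+U)\,O_*(\delta),\qquad |T|\ge cU\|s_\parallel\|-O_*(1)-U\,O_*(n^{-c}).$$
Fix a small $\kappa'>0$. Discard the event that one of the $O_*$ terms exceeds its scale by a factor $n^{\kappa'}$. Its contribution is smaller than any power of $n$.

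If $U\ge n^{2\kappa'}$ and $\|s_\parallel\|>\kappa$, then $|T|\ge n^{\kappa'}$ for large $n$. By (A.7), the quantity (8) is then smaller than any power of $n$. The event $U<n^{2\kappa'}$ has probability $O(n^{2\kappa'}/\rho)$, and on it (8) is $O_*(n^{C\kappa'}\delta^{q+1})$. By Jensen's and Hölder's inequalities, the quantity in the lemma is at most
$$n^{C\kappa'}k\,\rho^{-1}\delta^{2(q+1)}\asymp n^{C\kappa'+2-\beta-(q+1)(1-a)}.$$
This tends to zero for small $\kappa'$. ∎

## Appendix D: Proof of Theorem 4

Use the variable $\xi=w/\sqrt k$, so that the penalty is $\lambda_0\|\xi\|^2/2$. Bold letters $\mathbf y,\mathbf y_\circ,\boldsymbol\varepsilon$ denote vectors of values on the second batch. Let $\Phi$ have rows $\phi(x_\mu)^T$, and put
$$S=\Phi^T\Phi/m,\qquad Q=\big(I+\Phi\Phi^T/(m\lambda_0)\big)^{-1},\qquad \Omega=\mathbb E_x[\phi\phi^T].$$
Define $\Phi_0,S_0,Q_0,\Omega_0$ in the same way from the untrained bulk features $\phi_0=\sigma(Fz)$. Let
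$$R=(S_0+\lambda_0)^{-1}\Phi_0^T/m,\qquad \xi^0=R\boldsymbol\varepsilon,\qquad\text{so that}\quad\|R\|\le C/\sqrt m .$$
The $\varepsilon_\mu$ are i.i.d., have all moments, and are independent of $\Phi_0$. They are centered because $\mathcal H$ contains the constants. We show that $\hat\xi$ is close to $\xi^*+\xi^0$.

**Step 1: the bulk features.** We use the following result (Fan & Wang, 2020, Theorem 3.4). For isotropic Gaussian inputs and weights, and a centered activation with two bounded derivatives, the spectral distribution of $\Phi_0\Phi_0^T/k$ converges to $\pi$. Centering is a rank-one change. Replacing $b_n$ by $b$ and $\Pi$ by $I$ changes $\Phi_0$ by $o_P(n)$ in Frobenius norm. Neither affects the limit, so $m^{-1}\operatorname{Tr}Q_0\to\tau_1$ in probability.

The map $X\mapsto(I+XX^T)^{-1}$ is 1-Lipschitz in spectral norm. Hence $(Q_0)_{\mu\mu}$ is a $C\|F\|/\sqrt m$-Lipschitz function of $(z_1,\dots,z_m)$. The Gaussian Poincaré inequality and exchangeability give
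$$\mathbb E\big((Q_0)_{\mu\mu}-\bar\tau\big)^2=O(1/n),\qquad\bar\tau:=\mathbb E[m^{-1}\operatorname{Tr}Q_0\mid F]\to\tau_1.\tag{9}$$

Adjoin a fresh sample, keeping $m\lambda_0$ fixed. The new diagonal entry of $Q_0$ is $(1+m^{-1}\phi_0^T(S_0+\lambda_0)^{-1}\phi_0)^{-1}$, and it tends to $\tau_1$ by the same argument. The quadratic form is $O_*(1)$, so we may average over the fresh sample:
$$\frac{\lambda_0}{m}\operatorname{Tr}\big[\Omega_0(S_0+\lambda_0)^{-1}\big]\to\lambda_0(1/\tau_1-1)\qquad\text{for every }\lambda_0>0.$$
The left side is concave in $\lambda_0$, so the derivatives converge as well. Using $\lambda_0\,\partial\tau_1/\partial\lambda_0=\tau_1-\tau_2$, we obtain
$$\operatorname{Tr}(R^T\Omega_0R)\to\tau_2/\tau_1^2-1.\tag{10}$$
This is the factor familiar from generalized cross-validation (Golub et al., 1979).

**Step 2: comparing sample and population norms.** For each $\kappa>0$, with probability tending to one,
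$$\Omega\preceq Cn^{2\kappa}(S+\lambda_0),\qquad\Omega_0\preceq Cn^{2\kappa}(S_0+\lambda_0).\tag{11}$$
We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $k\times k$ matrices have norm at most $\epsilon$ and their means sum to $I$, then their sum dominates $I/2$ with probability at least $1-ke^{-1/(8\epsilon)}$.

Let $\phi'=\phi\,\mathbf 1\{\|\phi\|^2\le n^{1+\kappa}\}$ and $\Omega'=\mathbb E_x[\phi'\phi'^T]$. Since $\|\phi\|^2=O_*(n)$, we have $\mathbb E\|\Omega-\Omega'\|\to0$. Given $\hat F$, apply the bound to the matrices $(\phi'_\mu\phi_\mu'^T+n^{2\kappa}I)/m$, conjugated by $(\Omega'+n^{2\kappa}I)^{-1/2}$. Their norms are $O(n^{-\kappa})$ for $\kappa<1$. This gives the first inequality, and the second has the same proof.

**Step 3: the feature change does not interact with the residual.** Let $\Theta=\Phi-\Phi_0$, with rows $\Theta_\mu^T$. By (1), $\Theta_\mu=O_*(n^{1/2-c})$. We claim that
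$$\|\Theta\xi^0\|/\sqrt m=O_P(n^{-c}),\qquad\|\Theta^TQ_0\boldsymbol\varepsilon\|/m=O_P(n^{-c}).\tag{12}$$
Condition on $F$, $\hat F$ and all $z_\mu$. Then $R$ and $Q_0$ are fixed, and the pairs $(\Theta_\mu,\varepsilon_\mu)$ are independent.

In $\Theta_\mu^T\xi^0=\sum_\nu(\Theta_\mu^TR)_\nu\varepsilon_\nu$, the terms with $\nu\ne\mu$ have total second moment at most $\mathcal E\|R\|^2\,\mathbb E\|\Theta_\mu\|^2$. The term $\nu=\mu$ is at most $\|R\|\|\Theta_\mu\||\varepsilon_\mu|$ in size. This proves the first claim.

For the second claim, write
$$\Theta^TQ_0\boldsymbol\varepsilon=\sum_{\mu\ne\nu}(Q_0)_{\mu\nu}\Theta_\mu\varepsilon_\nu+\sum_\mu\big((Q_0)_{\mu\mu}-\bar\tau\big)\Theta_\mu\varepsilon_\mu+\bar\tau\sum_\mu\Theta_\mu\varepsilon_\mu .$$

- In the first sum, split $\Theta_\mu$ into its conditional mean and its fluctuation. The mean part is linear in $\boldsymbol\varepsilon$. In the fluctuation part, terms with different unordered pairs $\{\mu,\nu\}$ are orthogonal. The off-diagonal part of $Q_0$ has norm at most one, so both second moments are at most $C\sum_\mu\mathbb E\|\Theta_\mu\|^2=O(n^{2-c})$.
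- The second sum has expected norm $O(n^{1-c})$, by (9) and the Cauchy–Schwarz inequality.
- Given only $F$ and $\hat F$, the vectors $\Theta_\mu\varepsilon_\mu$ are i.i.d. Their mean is $\mathbb E_x[\varepsilon\phi]$, because $\mathbb E_x[\varepsilon\phi_0]=0$. Lemma 3 and a variance bound show that the third sum is $O_P(n^{1-c})$.

This proves (12).

**Step 4: the errors.** Put $D=\hat\xi-\xi^*-\xi^0$ and $\mathbf g=\mathbf y_\circ-\Phi\xi^*-\Theta\xi^0$. We have $\boldsymbol\varepsilon-\Phi_0\xi^0=Q_0\boldsymbol\varepsilon$ and $\Phi_0^TQ_0\boldsymbol\varepsilon/m=\lambda_0\xi^0$. The normal equations for $\hat\xi$ therefore read
$$(S+\lambda_0)D=\Phi^T\mathbf g/m+\Theta^TQ_0\boldsymbol\varepsilon/m-\lambda_0\xi^*.$$
By Lemma 2 and (12),
$$\|(S+\lambda_0)^{1/2}D\|\le\frac{\|\mathbf g\|}{\sqrt m}+C\,\frac{\|\Theta^TQ_0\boldsymbol\varepsilon\|}{m}+C\|\xi^*\|=O_P(n^{-c}).\tag{13}$$
The training residual is $Q_0\boldsymbol\varepsilon+\mathbf g-\Phi D$, and $\|\hat\xi-\xi^0\|=o_P(1)$. Hence $2\mathcal T=\boldsymbol\varepsilon^TQ_0\boldsymbol\varepsilon/m+o_P(1)$.

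On a fresh sample,
$$y-\hat\xi^T\phi=(\varepsilon-\xi^{0T}\phi_0)+(y_\circ-\xi^{*T}\phi)-\xi^{0T}(\phi-\phi_0)-D^T\phi .$$
The last three terms tend to zero in $L^2(\mathbb E_x)$, in probability. For the first this is Lemma 2. The second has mean square at most $Cm^{-1}\mathbb E\|\phi-\phi_0\|^2$. For the third, use (13) and (11) with small $\kappa$. Since $\varepsilon$ is centered and independent of $z$,
$$2\mathcal G=\mathcal E+\boldsymbol\varepsilon^TR^T\Omega_0R\,\boldsymbol\varepsilon+o_P(1).$$

For a symmetric matrix $N$ independent of $\boldsymbol\varepsilon$, the form $\boldsymbol\varepsilon^TN\boldsymbol\varepsilon$ has conditional mean $\mathcal E\operatorname{Tr}N$ and conditional variance at most $Cm\|N\|^2$. We have $\|Q_0/m\|\le1/m$. Also $R^T(S_0+\lambda_0)R\preceq I/m$, so (11) gives $\|R^T\Omega_0R\|=O_P(n^{2\kappa-1})$. Both forms thus concentrate. Step 1 now gives $2\mathcal T\to\tau_1\mathcal E$ and, by (10), $2\mathcal G\to\mathcal E\tau_2/\tau_1^2$. ∎

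## Appendix E: Proof of Theorem 5

By (A.7), $\sigma$ is bounded and has limits $\sigma(\pm\infty)$. We work with $N\in\{m,m+1\}$ samples and with $Q=(I_N+\Phi\Phi^T/(m\lambda_0))^{-1}$.

**Step 1: a typical neuron saturates.** We first show that
$$\lim_{\kappa\downarrow0}\limsup_{n\to\infty}\mathbb P\big(|L_i^Ts|\le\kappa\chi\big)=0.\tag{14}$$
Almost surely $s_\parallel\ne0$, so $t\mapsto\nabla P(t)^Ts$ is a nonzero polynomial. There are three cases.

- *$a<1$ and $(\ell-1)(1-a)<1$.* Here $\chi\asymp\delta^{\ell-1}$, and $L_i/\delta^{\ell-1}=h_\ell\nabla P(t_i/\delta)+o_P(1)$. Since $t_i/\delta\sim\mathcal N(0,b_n^2I)$, (14) follows.
- *$a=1$.* Here $\chi\asymp1$, and $L_i=\nabla\Psi(t_i)+o_P(1)$ with $\Psi(t)=\mathbb E[y\bar\sigma(t^Ts)]$. Both $\|\bar\sigma^{(j)}\|_\infty$ and $\mathbb E[|y|\|s\|^j]$ are at most $C^{j+1}\sqrt{j!}$, so $\Psi$ is real analytic. The function $\nabla\Psi(t)^Ts$ has the nonzero Taylor term $h_\ell\nabla P(t)^Ts$, so its zero set is null. The variance of $t_i$ stays between positive constants, and (14) follows.
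- *$(\ell-1)(1-a)\ge1$.* Here $\chi\asymp n^{-1/2}$. Given the initialization and $s$, the variable $L_i^Ts$ is an average of $m$ i.i.d. terms that are $O_*(1)$. Each differs by $O_*(n^{-c})$ from the centered variable $\tilde y_\mu\sigma'(f_i^T\tilde z_\mu)\tilde s_\mu^Ts$. Their conditional variance therefore tends to $\mathbb E[\sigma'(bZ)^2]\,s^T\mathbb E[\tilde y^2\tilde s\tilde s^T]s>0$. The Berry–Esseen theorem gives (14), whatever the conditional mean.

By (2) and (14), the vector $\bar u_i=u_i/n^\gamma$ is tight, $|\bar u_i^Ts|$ is bounded away from zero in probability, and $\hat f_i^Tx/n^\gamma=\bar u_i^Ts+o_P(1)$.

Fix $\kappa>0$. Round $\bar u_i$ to a point $u_i^\sharp$ of a sufficiently large and fine finite grid that does not depend on $n$. Let $\Phi^\sharp_{\mu i}=\sigma(\pm\infty)$ according to the sign of $u_i^{\sharp T}s_\mu$. Then $\mathbb E\|\Phi-\Phi^\sharp\|_F^2\le\kappa Nk$ for large $n$. The matrix $\Phi^\sharp$ has boundedly many distinct columns. By the Eckart–Young theorem,
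$$\operatorname{Tr}(I-Q)\le\operatorname{rank}\Phi^\sharp+\|\Phi-\Phi^\sharp\|_F^2/(m\lambda_0).$$
Since $\kappa$ is arbitrary, exchangeability gives
$$\mathbb E[1-Q_{11}]\to0.\tag{15}$$
Boundedness of $\sigma$ also gives $Q_{11}\ge(1+\|\phi(x_1)\|^2/(m\lambda_0))^{-1}\ge c$.

**Step 2: the learned part is fitted.** By Lemma 2,
$$\frac1m\mathbb E[\mathbf y_\circ^TQ\,\mathbf y_\circ]=\mathbb E\min_\xi\Big\{\frac1m\|\mathbf y_\circ-\Phi\xi\|^2+\lambda_0\|\xi\|^2\Big\}\to0.$$

**Step 3: the residual is not fitted.** Let $\check\xi$ be the ridge estimator for the labels $\varepsilon_2,\dots,\varepsilon_N$, and put $\check\varepsilon=\check\xi^T\phi(x_1)$. The leave-one-out identity is
$$(Q\boldsymbol\varepsilon)_1=Q_{11}(\varepsilon_1-\check\varepsilon).$$
By exchangeability, $\mathbb E(Q\boldsymbol\varepsilon)_1^2\le\mathcal E$, so $\mathbb E\check\varepsilon^2\le C$. Comparing the objective with its value at zero gives $\mathbb E\|\check\xi\|^2\le C$. Moreover,
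$$\frac1N\mathbb E[\boldsymbol\varepsilon^T(I-Q)\boldsymbol\varepsilon]=\mathbb E[\varepsilon_1\check\varepsilon]+\mathbb E\big[(1-Q_{11})\,\varepsilon_1(\varepsilon_1-\check\varepsilon)\big].$$
By (15), $(1-Q_{11})\varepsilon_1\to0$ in $L^2$, so the last term tends to zero.

Split $\mathbb E[\varepsilon_1\check\varepsilon]$ according to whether $\|s_{1,\parallel}\|>\kappa$. The first part tends to zero by Lemma 3, since $\check\xi$ does not depend on sample 1. The second is at most $C(\mathbb E[\varepsilon^2\mathbf 1\{\|s_\parallel\|\le\kappa\}])^{1/2}$ in size, which tends to zero with $\kappa$ by (A.7). Hence the left side tends to zero.

**Step 4: the errors.** Since $0\preceq Q\preceq I$ and $Q\mathbf y-\boldsymbol\varepsilon=Q\mathbf y_\circ-(I-Q)\boldsymbol\varepsilon$, Steps 2 and 3 give $N^{-1}\mathbb E\|Q\mathbf y-\boldsymbol\varepsilon\|^2\to0$. With $N=m$,
$$2\mathcal T=\mathbf y^TQ\mathbf y/m\to\mathbb E[y\varepsilon]=\mathcal E .$$
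With $N=m+1$, regard sample 1 as the test point. Its prediction residual is $(Q\mathbf y)_1/Q_{11}$. By (15) and $Q_{11}\ge c$, this differs from $\varepsilon_1$ by $o(1)$ in $L^2$. Thus the predictor converges to $y_\circ$ in $L^2$, and $2\mathcal G\to\mathcal E$. ∎

## Appendix F: Proof of Theorem 6

For $a\le a_c$, put
$$e_*=\beta_c-1-a=\tfrac12(1-a/a_c)<e_0 .$$
For finite $p$, the inequality $a>a_c(1-1/p)$ is then equivalent to $pe_*<1/2$.

**(i)** If $a>a_c$, regime (S1) applies and $\mathcal G_{\rm Bayes}=0$. Otherwise $p<\infty$. For $\beta$ slightly below $1+a$, we have $e_\parallel=\beta_c-\beta$ and $pe_\parallel<1/2$. Choose such a $\beta$ for which $1/(2e_\parallel)$ is not an integer. Then (P) holds with $\mathcal E=0$, and Theorem 4 applies.

**(ii)** We first show that, with probability tending to one and for all $i$,
$$\|f_i^\circ\|\ge c,\qquad\|B_i\|\le C,\qquad\operatorname{dist}(B_i,\mathbb Rf_i^\circ)\ge c.\tag{16}$$
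The first bound is standard. The second follows from $\|B_i\|\le C\|\tilde{\mathbf Z}\|\|r\|/m$.

For the third, replace $r_\mu$ by $\tilde y_\mu$, which changes $B_i$ by $O_*(n^{-1/2})$. Condition on $f_i$, on all $(\tilde s_\mu,\tilde y_\mu)$, and on the projections of the $\tilde z_\mu$ onto the span of $\Gamma$ and $f_i$. The component of $B_i$ orthogonal to $f_i^\circ$ is then an isotropic Gaussian vector in $n-d-1$ dimensions. Its coordinates have variance $m^{-2}\sum_\mu\tilde y_\mu^2\sigma'(f_i^T\tilde x_\mu)^2$. Its squared norm is therefore
$$\frac nm\,\mathbb E[y^2]\,\mathbb E[\sigma'(b_nZ)^2]+O_*(n^{-c}),$$
and a union bound gives (16).

Put $\eta_i=\eta\omega_i/k$ and $\varsigma_i=\|\Pi\hat f_i\|$. By (16), for every $\eta$,
$$\varsigma_i\ge\|f_i^\circ+\eta_iB_i\|\ge\max\{c|\eta_i|,\ c-C|\eta_i|\}\ge c'(1+|\eta_i|).$$
On the other hand, $\|u_i\|\le\|t_i\|+|\eta_i|\,\theta\|L_i\|$. By Lemma 1, both $t_i$ and $\theta L_i$ are $O_*(n^{-e_*})$, and neither depends on $\eta$. So for each $\kappa>0$, with probability tending to one,
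$$\sup_{\eta\ge0}\max_i\|u_i\|/\varsigma_i\le n^{-e_*+\kappa}.$$

Averaging neuron $i$ over $z$ gives $G_i(u_i^Ts/\varsigma_i)$, where $G_i(u)=\mathbb E\sigma(\varsigma_i(u+Z))$. Differentiating the Gaussian density shows that $\|G_i^{(K)}\|_\infty\le C_K\|\sigma\|_\infty$, whatever the value of $\varsigma_i$. We also have $\|w\|_1/\sqrt k\le\|w\|$. By Taylor's theorem, the $z$-average of the network is therefore within
$$C\|w\|\,n^{-K(e_*-\kappa)}\tag{17}$$
of a polynomial in $s$ of degree below $K$, in $L^2$.

For ridge regression, $\lambda\|\hat w\|^2\le\|\mathbf y\|^2/m$ for every $\eta$, so $\sup_\eta\|\hat w\|=O_P(\sqrt n)$. If $p<\infty$, take $K=p$. Since $pe_*>1/2$, the bound (17) tends to zero for small $\kappa$. If $p=\infty$, then $e_*>0$, and a large $K$ makes (17) tend to zero for all $\|w\|\le n^C$.

In both cases, Jensen's inequality over $z$ gives
$$2\mathcal G\ge\min_{\deg g<K}\mathbb E\big(\sigma_*(s)-g(s)\big)^2-o_P(1),$$
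uniformly in $\eta$. The minimum is positive by the definition of $p$. ∎
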